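\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title[Doubly exponential transients of an actor-critic flow]{Doubly exponential transients of an actor-critic gradient flow for entropy regularised MDPs in general spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how large the relative entropy of the policy can become along the actor-critic gradient flow of Zorba, \v{S}i\v{s}ka and Szpruch for entropy regularised Markov decision processes (MDPs) in general action spaces.
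We assume $N$ bounded features, Q-function realisability and a lower bound $\lambda$ on the second moment matrix of the features.
We first show that the critic and the relative entropy are bounded uniformly in time, for every discount factor $\gamma$ and every timescale separation, with a constant that is doubly exponential in $N$.
Our main result is that this dependence is unavoidable.
For $N\geq 18$ and $\lambda$ below a fixed power of $\gamma(1-\gamma)/N$, we construct a linear MDP with at most $2N$ states and costs in $[0,1]$, together with a temperature and a constant timescale separation which satisfy the known stability condition.
Started from the optimal policy and the zero critic, the flow has relative entropy growing exponentially in time until it exceeds $\exp(\lambda^{-\Omega(N)})$.
In this range of parameters the best uniform stability constant is therefore $\exp(\lambda^{-\Theta(N)})$.
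\end{abstract}

\maketitle

\section{Introduction}
An actor-critic method \cite{konda} maintains a policy and an estimate of its state-action value function, and updates each using the other.
When the objective is entropy regularised, the Kullback--Leibler (KL) divergence of the policy from a reference measure is part of the cost that the critic has to learn.
This creates a feedback loop.
An error in the critic makes the policy concentrate, a concentrated policy has a large entropic cost, and a large cost can produce a larger error in the critic.
With finitely many actions and a uniform reference measure the loop saturates, because the divergence is at most $\ln|A|$.
In a general action space there is no such ceiling.

Zorba, \v{S}i\v{s}ka and Szpruch \cite{zss} isolated this difficulty for the flow which couples a temporal difference (TD) critic to a policy mirror descent actor.
They showed that the divergence grows at most exponentially in time if the critic is fast enough, and that it stays bounded if the discount factor is also very small.
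The exponential comes from Gr\"onwall's lemma, and one might expect it to disappear for a well specified critic.
Indeed, with exact advantages the value improves monotonically \cite{fisher}, so no such growth can occur.

In this paper we show that the exponential growth is real, even in linear MDPs.
For a well specified critic it always stops.
However, it can last for a time which is exponential in the number of features, and by then the divergence is doubly exponential.

\subsection{Related works}
Write $\tau$ for the temperature, $\eta_t$ for the timescale separation, $\lambda_\beta$ for the least eigenvalue of the second moment matrix of the features, and $\Gamma=\lambda_\beta(1-\gamma)(1-\sqrt\gamma)$.
The closest work is \cite{zss}.
Its Corollary 5.1 bounds the squared divergence by $a_1e^{a_2t}$ when $\eta_0>\tau/\Gamma$, and its Corollary E.1 gives a uniform bound when moreover $64\gamma^2<\Gamma^2-\Gamma\tau/\eta_0$.
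Neither result needs realisability.
Under realisability, its Theorem 6.3 gives convergence for an exponentially increasing $\eta_t$.
In discrete time, the same authors \cite{zss2} prove uniform stability of the single loop scheme when $32\gamma^2<\Gamma^2$.
For general $\gamma$ they prove it under realisability, with an increasing number of TD steps per policy update.
Neither paper shows that the growth can occur.

Other recent analyses do not meet the feedback loop in general action spaces.
The results of \cite{cayci,chenwei} concern finitely many actions, those of \cite{chensiska} use exact evaluation, and \cite{valko} assumes a uniformly bounded critic.
Boundedness of on-policy methods with linear function approximation in finite unregularised MDPs goes back to Gordon \cite{gordon}; see also Meyn \cite{meyn}.

Exponential lower bounds are known for the sample complexity of learning with linear features \cite{du,weisz} and for the iteration complexity of softmax policy gradient \cite{li}.
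Our lower bound concerns a different quantity and involves no sampling.
From \cite{du,weisz} we take the idea of using exponentially many distinguishable feature vectors, which we obtain from the classical lifting to a paraboloid \cite{es}.

\subsection{Our Contribution}
We consider the following question.

\textit{``Under $Q^\pi_\tau$-realisability, how far can the stability estimates for the actor-critic flow be improved?''}

Two features of the flow stand in the way of a lower bound.
\begin{itemize}
\item The critic is trained on-policy and is well specified. An error which attracts the actor should therefore be sampled and corrected.
\item The features are bounded. If the actor keeps moving in one direction, the divergence is eventually negligible compared with the actor's parameter. Sustained growth needs the flow to keep finding new directions.
\end{itemize}

We prove the following, for bounded features with $\lambda_\beta>0$.
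\begin{itemize}
\item Under realisability, the flow is bounded uniformly in time for all $\gamma$, $\tau$ and $\eta_t$, with a constant depending only on $N$, $\lambda_\beta$ and $\gamma$ (Theorem~\ref{thm:upper}). The same bound holds for the single loop scheme of \cite{zss2} with small step sizes (Corollary~\ref{cor:discrete}).
\item For $N\ge18$ and $\lambda_\beta$ below a fixed power of $\gamma(1-\gamma)/N$, there are linear MDPs on which the divergence grows exponentially for a time $\lambda_\beta^{-\Omega(N)}$ (Theorem~\ref{thm:lower}). The timescale separation is constant and exceeds $\tau/\Gamma$ by a power of $1/\lambda_\beta$. This is our main result.
\item In that range, the iterated logarithm of the best stability constant is of order exactly $N\ln(1/\lambda_\beta)$ (Corollary~\ref{cor:sharp}).
\end{itemize}

\subsection{Notation}
For a Polish space $E$, we write $\mathcal P(E)$ for its Borel probability measures and $B_b(E)$ for its bounded measurable functions, with supremum norm $|\cdot|_\infty$.
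Euclidean norms and the corresponding operator norms are written $|\cdot|$.

\subsection{Entropy regularised Markov Decision Processes}
Let $S$ and $A$ be Polish spaces, $P$ a transition kernel, $c\in B_b(S\times A)$ a cost, $\gamma\in(0,1)$, $\tau>0$ and $\mu\in\mathcal P(A)$.
Put $Pf(s,a)=\int_S f(s')P(ds'|s,a)$.
The class $\Pi_\mu$ consists of the policies $\pi(da|s)\propto e^{f(s,a)}\mu(da)$ with $f\in B_b(S\times A)$.
For $\pi\in\Pi_\mu$ let $\KL_\pi(s)=\KL(\pi(\cdot|s)|\mu)$.

We use two standard facts, for which see \cite[Appendix B]{fisher}.
The value function $V^\pi_\tau$ of $\pi\in\Pi_\mu$ is the only bounded solution of
\begin{equation}\label{eq:onpolicy}
V(s)=\int_A(c+\gamma PV)(s,a)\,\pi(da|s)+\tau\KL_\pi(s),
\end{equation}
and the optimal value function $V^*_\tau$ is the only bounded fixed point of
\[
\mathcal TV(s)=-\tau\ln\int_A\exp\big(-(c+\gamma PV)(s,a)/\tau\big)\,\mu(da).
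\]
We set $Q^\pi_\tau=c+\gamma PV^\pi_\tau$ and $P^\pi(ds',da'|s,a)=P(ds'|s,a)\pi(da'|s')$.
For a fixed $\beta\in\mathcal P(S\times A)$, the occupancy measure is $d^\pi_\beta=(1-\gamma)\sum_{k\geq0}\gamma^k\beta(P^\pi)^k$.

\section{Dynamics}
Let $\phi:S\times A\to\mathbb R^N$ be measurable and let $Q_\theta=\inner{\theta}{\phi}$.
The Bellman operator and the TD semi-gradient are
\[
\mathrm T^\pi Q=c+\gamma P^\pi Q+\gamma\tau P\KL_\pi,
\qquad
g(\theta,\pi)=\int_{S\times A}(Q_\theta-\mathrm T^\pi Q_\theta)\,\phi\;d^\pi_\beta(ds,da).
\]
Let $\eta:[0,\infty)\to[0,\infty)$ be measurable and locally bounded, and write $l_t=\ln\frac{d\pi_t}{d\mu}$.
Given $\theta_0\in\mathbb R^N$ and $\pi_0\in\Pi_\mu$, the actor-critic flow of \cite{zss} is
\begin{equation}\label{eq:flow}
\frac{d\theta_t}{dt}=-\eta_t\,g(\theta_t,\pi_t),
\qquad
\partial_tl_t=-(Q_{\theta_t}+\tau l_t)+\int_A(Q_{\theta_t}+\tau l_t)(\cdot,a)\,\pi_t(da|\cdot),
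\end{equation}
where $t\mapsto l_t$ is continuously differentiable in $B_b(S\times A)$.
We are interested in
\[
\mathrm K_t=\sup_{s\in S}\KL(\pi_t(\cdot|s)|\mu)\leq|l_t|_\infty .
\]
The following are Assumptions 4.1--4.3 of \cite{zss}.

\begin{assumption}[$Q^\pi_\tau$-realisability]\label{as:real}
Each $Q^\pi_\tau$ with $\pi\in\Pi_\mu$ equals $Q_\theta$ on $S\times A$ for some $\theta\in\mathbb R^N$.
\end{assumption}
\begin{assumption}\label{as:bdd}
The features satisfy $|\phi|\leq1$ on $S\times A$.
\end{assumption}
\begin{assumption}\label{as:eig}
The least eigenvalue $\lambda_\beta$ of $\Sigma_\beta=\int\phi\phi^\top d\beta$ is positive.
\end{assumption}

As in \cite{zss}, the MDP is called linear if $c$ is in the span of the features and $P(\cdot|s,a)=\sum_i\phi_i(s,a)\psi_i$ for finite signed measures $\psi_i$.
Linear MDPs satisfy Assumption~\ref{as:real}.
Throughout, we put
\[
\Gamma=\lambda_\beta(1-\gamma)(1-\sqrt\gamma),
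\qquad
D=|\theta_0|+|c|_\infty+\tau|l_0|_\infty .
\]
Thus $D$ is the size of the data, and $\Gamma\le\lambda_\beta\le1$.
It is well known that mirror descent with a linear critic produces log-linear policies, and we use this in the following form.

\begin{lemma}\label{lem:reduction}
Let Assumption~\ref{as:bdd} hold. Then \eqref{eq:flow} has a unique global solution, and
\begin{equation}\label{eq:loglinear}
\pi_t(da|s)\propto\exp\Big(e^{-\tau t}l_0(s,a)-\tfrac1\tau\inner{z_t}{\phi(s,a)}\Big)\mu(da),
\qquad
\frac{dz_t}{dt}=\tau(\theta_t-z_t),\quad z_0=0.
\end{equation}
In particular $|z_t|\le\sup_{t'\le t}|\theta_{t'}|$ and $\tau|l_t|_\infty\leq2|z_t|+2\tau|l_0|_\infty$.
\end{lemma}
The proof is in Appendix~\ref{app:reduction}.

\section{Stability}
This section proves the upper bound, in three steps.
The first is the dissipativity of on-policy TD learning.
It is contained in the proof of \cite[Lemma 5.1]{zss} and goes back to \cite{tvr}.

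\begin{lemma}\label{lem:drift}
Let Assumptions~\ref{as:bdd} and~\ref{as:eig} hold and let $\pi\in\Pi_\mu$.
Then $g(\theta,\pi)=G_\pi\theta+g(0,\pi)$ for a matrix $G_\pi$, and
\[
\inner{G_\pi\theta}{\theta}\geq\Gamma|\theta|^2,\qquad|G_\pi|\leq2,\qquad|g(0,\pi)|\leq|c|_\infty+\tau|P\KL_\pi|_\infty .
\]
\end{lemma}
We recall the proof in Appendix~\ref{app:drift}.
The second step replaces the supremum over states by an average.
Without regularisation, realisability is weaker than linearity, and the difference is due to states where the choice of action hardly affects the value \cite{wgs}.
With the entropic cost, the policy affects the value at every state.

\begin{lemma}\label{lem:domination}
Let Assumptions~\ref{as:real}--\ref{as:eig} hold and suppose that $\mu$ is not a Dirac measure.
Then the MDP is linear, and $P(\cdot|s,a)\leq\nu/\lambda_\beta$ for all $(s,a)$, where $\nu=\beta P\in\mathcal P(S)$.
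\end{lemma}
The proof is in Appendix~\ref{app:domination}.
The third step finds a scale at which the averaged divergence is small compared with the parameters.
It is a pigeonhole argument over scales, in the manner of the finite convergence principle \cite{tao}.

\begin{lemma}\label{lem:scale}
Let $\Phi:\mathbb R^N\to\mathbb R$ be convex and $1$-Lipschitz with $\Phi(0)=0$.
For all $R_0>0$ and $\epsilon\in(0,1]$ there is $R$ with $R_0\leq R\leq2^{(3/\epsilon)^{N+1}}R_0$ such that
\[
\Phi(2z)-2\Phi(z)\leq6\epsilon R\qquad\text{whenever }|z|\leq R.
\]
\end{lemma}
The proof is in Appendix~\ref{app:scale}.
We apply the lemma to the averaged log-partition function and show that the flow cannot leave the ball of radius $R$.

\begin{theorem}[Uniform stability]\label{thm:upper}
Let Assumptions~\ref{as:real}--\ref{as:eig} hold. For every $\gamma\in(0,1)$, $\tau>0$ and timescale separation $\eta$,
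\begin{equation}\label{eq:upper}
\sup_{t\geq0}\big(|\theta_t|+\tau|l_t|_\infty\big)\leq D\exp\bigg(\Big(\frac{72}{\lambda_\beta\Gamma}\Big)^{N+1}\bigg).
\end{equation}
\end{theorem}

\begin{corollary}[Single loop scheme]\label{cor:discrete}
Let Assumptions~\ref{as:real}--\ref{as:eig} hold, and let $0<h\leq\Gamma/4$ and $0<h'\leq1/\tau$.
Then the bound \eqref{eq:upper} also holds for the iterates
\[
\theta_{k+1}=\theta_k-hg(\theta_k,\pi_k),\qquad
\pi_{k+1}\propto\exp\big(-h'(Q_{\theta_{k+1}}+\tau l_k)\big)\pi_k,\qquad l_k=\ln\tfrac{d\pi_k}{d\mu}.
\]
\end{corollary}
Both results are proved in Appendix~\ref{app:upper}.
The constant does not depend on $S$, $A$, $P$ or $\mu$, but it is very large.
We show next that its size is not an artefact of the pigeonhole argument.

\section{Lower bound}

\begin{theorem}[Doubly exponential transients]\label{thm:lower}
For each $\alpha\in(1,3/2)$ there are constants $C_1,C_2\ge2$ with the following property.
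Let $\gamma\in(0,1)$, $N\geq18$ and $0<\lambda\leq(\gamma(1-\gamma)/N)^{C_2}$, and let $\mu$ be an atomless probability measure on a Polish space $A$.
Then there are a linear MDP with $N$ features, at most $2N$ states and $0\leq c\leq1$, a measure $\beta$ and a rate $\omega\in[\lambda,1]$ such that the following hold.
\begin{enumerate}
\item Assumptions~\ref{as:real}--\ref{as:eig} are satisfied with $\lambda\leq\lambda_\beta\leq5\lambda$, and the policy $\mu$ is optimal.
\item With $\tau=\lambda^\alpha$ and $\eta_t\equiv1$ we have $\eta_0\geq\lambda^{-(\alpha-1)/2}\,\tau/\Gamma$.
\item With these $\tau$ and $\eta$, the flow started from $\theta_0=0$ and $\pi_0=\mu$ satisfies
\[
\tau\mathrm K_t\geq\sqrt\lambda\,e^{\omega t}\quad\text{whenever }2\leq\omega t\leq2\lambda^{-N/C_1},
\qquad
\sup_{t\geq0}\tau\mathrm K_t\geq\exp\big(\lambda^{-N/C_1}\big).
\]
\end{enumerate}
Moreover, $|V^{\pi_t}_\tau-V^*_\tau|_\infty\geq\tau\mathrm K_t$ and $\sup_{t'\le t}|\theta_{t'}|\geq\tau\mathrm K_t/2$ for all $t$.
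\end{theorem}
The example is built below and the proof is completed in Appendix~\ref{app:lower}.
The measure $\mu$ can be, for instance, uniform on $[0,1]$ or Gaussian.
If we fix $\gamma$ and $\alpha$ and take the largest admissible $\lambda$, then $1/\lambda_\beta$ and $1/\tau$ are polynomial in $N$.
Yet the growth allowed by \cite[Corollary 5.1]{zss} takes place, at a rate of at least $\lambda$, for a time $N^{\Omega(N)}$, and the suboptimality reaches $\exp(N^{\Omega(N)})$.
With exact advantages the policy would not move at all.

To compare the two bounds, let $\mathcal C(N,\lambda,\gamma)$ be the least constant such that
\[
\sup_{t\ge0}\,(|\theta_t|+\tau\mathrm K_t)\leq\mathcal C(N,\lambda,\gamma)\,D
\]
for all flows \eqref{eq:flow} with $N$ features and discount factor $\gamma$ which satisfy Assumptions~\ref{as:real}--\ref{as:eig} with $\lambda_\beta\geq\lambda$.

\begin{corollary}[The best stability constant]\label{cor:sharp}
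There are universal constants $C_1,C_2$ such that, for $\gamma\in(0,1)$, $N\geq18$ and $0<\lambda\leq(\gamma(1-\gamma)/N)^{C_2}$,
\[
\frac{N}{C_1}\ln\frac1\lambda\leq\ln\ln\mathcal C(N,\lambda,\gamma)\leq4N\ln\frac1\lambda .
\]
This remains true if only constant separations $\eta\geq1$ with $\eta>\tau/\Gamma$ are allowed.
\end{corollary}
The proof is in Appendix~\ref{app:lower}.

\begin{remark}
Multiplying $c$, $\tau$, $\eta$ and $\theta_0$ by $M>0$, with $\eta$ constant, turns the solution into $(M\theta_{Mt},\pi_{Mt})$.
With $M=2/\Gamma$ the example also satisfies the conditions $\eta_0>1/\Gamma$ and $\tau<1$ of \cite[Theorem 6.2]{zss}.
Its costs are then at most $2/\Gamma$, and $\sup_t\mathrm K_t$ is unchanged.
\end{remark}

\subsection{The example}\label{sec:example}
Actions will affect neither costs nor transitions, so the policy influences the value only through its divergence.
The critic has three groups of coordinates $y$, $b$ and $u$, and the true value functions use only $u$.
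When the actor has moved far enough in a direction $v_k$, the policy jumps to sets of very small reference measure.
Their measures are chosen so that the divergences at the different states form a multiple of the next direction $v_{k+1}$.
The feature of $u$ is small, so the critic explains these costs with $y$ instead, and this pushes the actor along $v_{k+1}$.
On-policy sampling barely corrects $y$, because the offset $b$ absorbs the error at the visited actions.

\subsubsection*{Parameters}
Let $C_*\geq10$ be a large universal constant, to be fixed by the proofs. Set
\[
C_0=\frac{64C_*}{3-2\alpha},\qquad C_1=46C_0,\qquad C_2=\max\Big\{C_1^2,\frac4{\alpha-1}\Big\},
\]
and
\begin{gather*}
n=\lfloor N/6\rfloor,\qquad L=\lfloor\lambda^{-2/C_0}\rfloor,\qquad\rho=L^4,\qquad J=L^{n-2},\qquad q=\frac{1-\gamma}N,\\
\delta=\lambda^{(3-2\alpha)/8},\qquad
\varepsilon=\Big(\frac{\gamma\delta\tau}{(1-\gamma)q\rho}\Big)^{1/3},\qquad
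\kappa=\sqrt{5N\lambda},\qquad\omega=q\varepsilon^2,\qquad\sigma=\frac\tau\omega .
\end{gather*}
The hypothesis on $\lambda$ and these definitions give
\begin{equation}\label{eq:par1}
L\geq\lambda^{-1/C_0}\geq\frac N{\gamma(1-\gamma)}\geq72,\qquad\delta\leq\rho^{-C_*},\qquad\frac{\gamma\sigma}\rho=(1-\gamma)\frac\varepsilon\delta .
\end{equation}
We have $\delta\tau=(\sqrt\lambda/\delta)^3$ and $\rho^{-2}\le\gamma/((1-\gamma)q\rho)\le1$, so $\sqrt\lambda/(\rho\delta)\leq\varepsilon\leq\sqrt\lambda/\delta$.
Since also $\sqrt\lambda\leq\delta^4$, it follows that
\begin{equation}\label{eq:par2}
\varepsilon\leq\delta^3,\qquad\kappa\leq\rho^2\delta\varepsilon\le\varepsilon,\qquad\lambda\leq\omega\leq\delta^6,\qquad4\rho\sqrt\lambda\leq\sqrt\lambda/\delta^2\le\sigma\leq\rho^2\delta^2 .
\end{equation}
We write $x\lesssim x'$ if $x\leq\rho^Cx'$ for a universal constant $C$ which does not depend on $C_*$.
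This notation absorbs numerical constants and fixed powers of $N$, $1/\gamma$ and $1/(1-\gamma)$.
It is used in finitely many estimates, and $C_*$ is chosen last, so that $\rho^C\delta\leq\rho^{-4}$ for each exponent $C$ that occurs.

\subsubsection*{Directions}
Let $I=\{0,1\}\times\{1,\dots,n\}$, so that $\mathbb R^I$ consists of two blocks of dimension $n$.
Enumerate $\{1,\dots,L\}^{n-2}$ as $p_1,\dots,p_J$.
Let $v_k,w_k\in\mathbb R^I$ vanish outside block $k\bmod2$, and on that block let
\[
v_k=(1,\;p_k,\;|p_k|^2),\qquad w_k=(1-2|p_k|^2,\;4p_k,\;-2).
\]
Then $|v_k|,|w_k|\leq\rho$, and each entry $v_{k,i}$ in the block of $v_k$ is at least $1$.
For indices of equal parity, $\inner{w_k}{v_l}=1-2|p_k-p_l|^2$. Hence
\begin{equation}\label{eq:code}
\inner{w_k}{v_k}=1,\qquad
\inner{w_k}{v_l}=0\ \text{ if $k-l$ is odd},\qquad
-\rho\leq\inner{w_k}{v_l}\leq-1\ \text{ if $k-l\neq0$ is even}.
\end{equation}

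\subsubsection*{Actions}
For $i\in I$ let $\mathcal K_i=\{1\leq k<J:v_{k+1,i}\neq0\}$. All elements of $\mathcal K_i$ have the same parity.
As $\mu$ is atomless, $A$ can be partitioned into measurable cells $A_{i0}$ and $A_{ik}$, $k\in\mathcal K_i$, with
\begin{equation}\label{eq:cells}
\mu(A_{ik})=\mu(A_{i0})\exp\big(-v_{k+1,i}\,\rho^k/\omega\big).
\end{equation}
Define $\zeta_i:A\to\mathbb R^I$ by $\zeta_i=0$ on $A_{i0}$ and $\zeta_i=v_{k+1,i}\,w_k$ on $A_{ik}$. Then $|\zeta_i|\leq\rho^2$.

\subsubsection*{States, costs and features}
For each $i\in I$ there is a group of four states $s_i,s_i^1,s_i^2,s_i^3$.
From each of them, every action costs $c_i=\gamma\sigma v_{1,i}$ and leads to $s_i$.
For $\theta=(y,b,u)\in(\mathbb R^I)^3$ the features are defined by
\begin{equation}\label{eq:features}
\begin{aligned}
Q_\theta(s_i^1,a)&=\kappa u_i+\varepsilon y_i,&\qquad Q_\theta(s_i^2,a)&=\kappa u_i+\kappa b_i,\\
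Q_\theta(s_i^3,a)&=\kappa u_i,& Q_\theta(s_i,a)&=\kappa u_i+\tfrac12b_i-\delta\inner{\zeta_i(a)}{y}.
\end{aligned}
\end{equation}
This uses $6n$ features.
To reach $N$, add $N-6n$ isolated absorbing states of zero cost, each with its own indicator feature.
The corresponding coordinates of $\theta_t$ stay at zero, and we omit them.
Finally, $\beta$ is the product of $\mu$ with the uniform measure on the $N$ states other than the $s_i$.

\begin{lemma}\label{lem:example}
This MDP is linear, has at most $2N$ states and costs in $[0,1]$, and satisfies parts (1) and (2) of Theorem~\ref{thm:lower}.
\end{lemma}
The proof is in Appendix~\ref{app:example}.

\subsection{The flow on the example}
We use the slow time $r=\omega t$, and a dot denotes $d/dr$.
Let $z^y$ be the $y$-component of $z$ in \eqref{eq:loglinear}.
Put $\xi=\varepsilon/\delta$ and $\vartheta=\kappa/\varepsilon$, so that $\xi\le\delta^2$ and $\vartheta\lesssim\delta$, and define
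\[
X=\frac\delta\sigma z^y,\qquad Y=\delta y,\qquad B=\frac b2,\qquad U=\frac{\kappa u}{\xi},\qquad
F_i=\rho\big(v_{1,i}+\omega\KL_\pi(s_i)\big).
\]
Let $\bar\zeta_i$ and $\Cov_i$ be the mean and covariance of $\zeta_i$ under $\pi(\cdot|s_i)$. Set
\begin{equation}\label{eq:Delta}
\Delta_i=\xi(F_i-U_i)-B_i+\inner{\bar\zeta_i}{Y},
\qquad
m_k=\rho^{-k}\inner{w_k}{X}-1\quad(1\leq k<J).
\end{equation}
Up to a factor $1-\gamma$, the quantity $\Delta_i$ is the mean TD error at $s_i$.
The sign of $m_k$ tells us whether the policy prefers the cell $A_{ik}$ to $A_{i0}$.

\begin{lemma}\label{lem:equations}
The variables $X,Y,B,U$ start at zero and satisfy
\begin{align}
\dot X&=Y-\sigma X,\label{eq:X}\\
\dot Y&=F-Y-U-\delta^2W/\omega,\label{eq:Y}\\
\dot B&=\frac{q'}\omega\Delta+\frac\vartheta{2\delta}(F-U)-\vartheta^2B,\label{eq:B}\\
\dot U&=\vartheta^2(3F-3U-Y-2\delta\vartheta B),\label{eq:U}
\end{align}
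where $q'=\gamma q(3-2\kappa)/4$ and $W=\gamma q\xi\Delta+\frac{3\gamma}N\sum_{i\in I}\big((1-\gamma)\Delta_i\bar\zeta_i+\Cov_iY\big)$.
Moreover,
\begin{equation}\label{eq:logit}
\ell_{ik}:=\ln\frac{\pi(A_{ik}|s_i)}{\pi(A_{i0}|s_i)}=\frac{v_{k+1,i}\,\rho^km_k}\omega,\qquad k\in\mathcal K_i.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:equations}.
Since $\omega$ is small, the policy acts as a switch. With the convention $m_0\equiv1$, we compare $F$ and $Y$ with
\[
\bar F=\sum_{k=1}^J\rho^k\mathbf 1_{\{m_{k-1}>0\}}v_k,\qquad
\bar Y=\sum_{k=1}^J\rho^k\chi_kv_k,\qquad
\chi_k(r)=\int_0^re^{-(r-r')}\mathbf 1_{\{m_{k-1}(r')>0\}}\,dr'.
\]
These are defined along the true trajectory, and $\dot{\bar Y}=\bar F-\bar Y$ almost everywhere.
The continuous function $E=\dot X-\bar Y$ is the error of this comparison, and
\[
\Omega=\frac1\omega\sum_{1\le k<J}\exp\big(-\rho^k|m_k|/\omega\big)
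\]
measures how close the policy is to switching.
Let $r_0=0$, let $r_k\in(0,\infty]$ be the first zero of $m_k$, and let $j(r)=\max\{k:r_k\leq r\}$.
For $0<r^*\leq J$ consider the hypothesis
\begin{equation}\label{eq:H}
|E(r)|\leq\rho^{j(r)-3}\qquad\text{for all }r\in[0,r^*].
\end{equation}
We call $\{r\in[0,r^*]:j(r)=j\}$ \emph{stage $j$}.
The next lemma shows that under \eqref{eq:H} the switches occur in order and are brief.

\begin{lemma}\label{lem:relay}
Suppose that \eqref{eq:H} holds, and let $0\le j\leq j(r^*)$.
Stage $j$ is an interval which contains $r_j$ and is contained in $[r_j,r_j+2)$, and $3/2\leq r_j-r_{j-1}\leq2$ if $j\geq1$.
On stage $j$ the following hold.
\begin{enumerate}
\item[(i)] $m_j\geq0$, and $m_k<0$ for all $k\geq1$ with $k\notin\{j-1,j\}$.
\item[(ii)] $\sum_{k\geq1,\,|k-j|\geq2}\exp(-\rho^k|m_k|/\omega)\leq\omega\rho^{-j}$.
\item[(iii)] $|X|+|\dot X|\lesssim\rho^j$, and the integral of $\Omega$ over the stage is $\lesssim\rho^{-j}$.
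\end{enumerate}
\end{lemma}

In turn, brief switches disturb the critic very little.

\begin{lemma}\label{lem:error}
Suppose that \eqref{eq:H} holds. Then $|E(r)|\lesssim\delta^2\rho^{j(r)}$ for all $r\in[0,r^*]$.
\end{lemma}
The proofs are in Appendices~\ref{app:relay} and~\ref{app:error}.
The implied constants do not depend on $j$ or $J$.
This is why polynomially small parameters suffice for exponentially many stages.

\section{Limitations}
The two bounds match only up to a constant factor in the top exponent.
The lower bound needs $\lambda_\beta$ to be polynomially small in $N$, and its features are step functions of the action with very small steps.
It covers constant separations with $\eta/\tau=\lambda^{-\alpha}$ and $1<\alpha<3/2$.
We do not know whether the same amplification occurs for arbitrarily large $\eta/\tau$.

The example describes a transient, and we make no claim about its limit as $t\to\infty$.
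It does not conflict with \cite[Theorem 6.3]{zss}, where $\eta_t$ grows exponentially.
Finally, our upper bound uses realisability, unlike the stability results of \cite{zss}, and all expectations are computed exactly.

\appendix

\section{Auxiliary results}

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}
\begin{proof}
Variation of constants in \eqref{eq:flow} shows that $l_t-e^{-\tau t}l_0+\inner{z_t}{\phi}/\tau$ does not depend on the action, where $z_t=\tau\int_0^te^{-\tau(t-t')}\theta_{t'}dt'$.
This gives \eqref{eq:loglinear} and the bound on $z_t$.
The bound on $l_t$ holds because $|\ln\int e^fd\mu|\leq|f|_\infty$.
Conversely, if $\pi_t$ is given by \eqref{eq:loglinear}, then $\partial_tl_t+Q_{\theta_t}+\tau l_t$ does not depend on the action.
Together with $\int\partial_tl_t\,d\pi_t=0$, this gives the actor equation.

The flow is therefore equivalent to an ordinary differential equation for $(\theta,z)\in\mathbb R^{2N}$.
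Uniformly in $s$ and $t$, the policy is Lipschitz in $z$ in total variation and its divergence is locally Lipschitz in $z$.
By the series defining $d^\pi_\beta$, this measure is also Lipschitz in $z$.
The vector field is thus locally Lipschitz.
It has linear growth by the bound on $l_t$, so the solution is unique and global.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
\begin{proof}
Write $\mathsf d=d^\pi_\beta$. We have
\[
G_\pi=\int\phi(\phi-\gamma P^\pi\phi)^\top d\mathsf d,\qquad g(0,\pi)=-\int(c+\gamma\tau P\KL_\pi)\,\phi\,d\mathsf d,
\]
which gives the last two bounds.
The identity $\mathsf d=(1-\gamma)\beta+\gamma\,\mathsf dP^\pi$ and Jensen's inequality give $\gamma\int(P^\pi Q_\theta)^2d\mathsf d\leq\int Q_\theta^2\,d\mathsf d$.
By the Cauchy--Schwarz inequality,
\[
\inner{G_\pi\theta}{\theta}\geq(1-\sqrt\gamma)\int Q_\theta^2\,d\mathsf d\geq(1-\sqrt\gamma)(1-\gamma)\int Q_\theta^2\,d\beta\geq\Gamma|\theta|^2.\qedhere
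\]
\end{proof}

\section{Proof of Stability Results}

\subsection{Proof of Lemma~\ref{lem:domination}}\label{app:domination}
\begin{proof}
Let $f\in B_b(S)$ with $|f|_\infty\leq1$, let $\epsilon\in(0,1]$, and put $V=V^*_\tau+\epsilon\big(f+\frac2{1-\gamma}\big)$.
We show that $V$ is the value function of a policy in $\Pi_\mu$ if $\epsilon$ is small enough, independently of $f$.

The operator $\mathcal T$ is $\gamma$-Lipschitz in $|\cdot|_\infty$, and $\mathcal T(V+x)=\mathcal TV+\gamma x$ for constants $x$.
Hence $0\leq V-\mathcal TV\leq4\epsilon$.
Let $\pi^0\propto\exp(-(c+\gamma PV)/\tau)\mu$. For each $\pi\in\Pi_\mu$,
\begin{equation}\label{eq:gibbs}
\int_A(c+\gamma PV)(s,a)\,\pi(da|s)+\tau\KL_\pi(s)=\mathcal TV(s)+\tau\KL(\pi(\cdot|s)|\pi^0(\cdot|s)).
\end{equation}
Choose a measurable $A'\subset A$ with $0<\mu(A')<1$.
For $x\in[0,1]$ let $\pi^x\propto e^{x\mathbf 1_{A'}}\pi^0$ and $H(s,x)=\KL(\pi^x(\cdot|s)|\pi^0(\cdot|s))$.
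The log-density of $\pi^x$ with respect to $\mu$ is bounded uniformly in $s,x,f$ and $\epsilon$.
So there is $\epsilon_0>0$, independent of these, with
\[
\partial_xH(s,x)=x\,\pi^x(A'|s)\big(1-\pi^x(A'|s)\big)\geq2\epsilon_0x.
\]
Thus $H(s,\cdot)$ increases strictly and continuously from $0$ to at least $\epsilon_0$.
If $4\epsilon\leq\tau\epsilon_0$, there is a unique $x(s)\in[0,1]$ with $\tau H(s,x(s))=(V-\mathcal TV)(s)$.
It is measurable, because $\{s:x(s)\leq x\}=\{\tau H(\cdot,x)\geq V-\mathcal TV\}$.
By \eqref{eq:gibbs}, $V$ solves \eqref{eq:onpolicy} for the policy $\pi^{x(s)}(\cdot|s)$, which belongs to $\Pi_\mu$.

Assumption~\ref{as:real} now places $c+\gamma PV$ in the span of the features.
Subtracting the case $f=0$ and rescaling, we find that $Pf=\inner{\theta_f}{\phi}$ for every $f\in B_b(S)$.
Necessarily $\theta_f=\Sigma_\beta^{-1}\int\phi\,Pf\,d\beta$, which is the integral of $f$ against a vector of finite signed measures.
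Also $c=Q^\pi_\tau-\gamma PV^\pi_\tau$ is in the span, so the MDP is linear.
For $f\geq0$ we obtain
\[
Pf\leq|\theta_f|\leq\frac1{\lambda_\beta}\int Pf\,d\beta=\frac1{\lambda_\beta}\int f\,d\nu.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}
\begin{proof}
Let $R_j=2^jR_0$ and $\Phi_j(x)=\Phi(R_jx)/R_j$ for $|x|\leq1$.
These functions are $1$-Lipschitz with values in $[-1,1]$, and $\Phi_{j+1}\geq\Phi_j$ by convexity.
Let $\mathcal N$ be an $\epsilon$-net of the unit ball with at most $(3/\epsilon)^N$ points.
The numbers $e_j=\sum_{x\in\mathcal N}(\Phi_{j+1}-\Phi_j)(x)$ are nonnegative and have sum at most $2(3/\epsilon)^N$.
So $e_j\leq\epsilon$ for some $j\leq(3/\epsilon)^{N+1}$.
For this $j$ we have $\Phi_{j+1}-\Phi_j\leq3\epsilon$ on the whole ball. Hence, for $|z|\leq R_j$,
\[
\Phi(2z)-2\Phi(z)=2R_j\,(\Phi_{j+1}-\Phi_j)(z/R_j)\leq6\epsilon R_j.\qedhere
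\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:discrete}}\label{app:upper}
\begin{proof}
If $D=0$ the solution is constant and the bound is trivial, so let $D>0$. With $\nu=\beta P$, the function
\[
\Phi(z)=\tau\int_S\ln\Big(\int_Ae^{-\inner{z}{\phi(s,a)}/\tau}\mu(da)\Big)\nu(ds)
\]
is convex and $1$-Lipschitz, and $\Phi(0)=0$.
Let $R$ be given by Lemma~\ref{lem:scale} with $\epsilon=\lambda_\beta\Gamma/24$ and $R_0=16D/(\lambda_\beta\Gamma)$.

For $f\in B_b(A)$ let $\Lambda(f)=\ln\int e^fd\mu$ and $\mu_f=e^{f-\Lambda(f)}\mu$. By Jensen's inequality,
\[
\KL(\mu_f|\mu)=\int f\,d\mu_f-\Lambda(f)\leq\Lambda(2f)-2\Lambda(f).
\]
Also $\Lambda$ is $1$-Lipschitz in $|\cdot|_\infty$.
Consequently, any policy $\pi\propto\exp(xl_0-\inner{z}{\phi}/\tau)\mu$ with $x\in[0,1]$ and $|z|\leq R$ satisfies
\[
\tau\int\KL_\pi d\nu\leq\Phi(2z)-2\Phi(z)+4\tau|l_0|_\infty\leq6\epsilon R+4\tau|l_0|_\infty .
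\]
For such a policy, Lemmas~\ref{lem:drift} and~\ref{lem:domination} give
\begin{equation}\label{eq:forcing}
|g(0,\pi)|\leq\frac{6\epsilon R+4D}{\lambda_\beta}\leq\frac{\Gamma R}2 .
\end{equation}
If $\mu$ is a Dirac measure then $\KL_\pi=0$, and \eqref{eq:forcing} follows from Lemma~\ref{lem:drift} alone.

As long as $|z_t|\leq R$, we therefore have, almost everywhere,
\[
\frac12\frac d{dt}|\theta_t|^2\leq-\eta_t\Gamma|\theta_t|\big(|\theta_t|-R/2\big).
\]
Since $|\theta_0|\leq R/2$, this keeps $|\theta_t|\leq R/2$, and then $|z_t|\leq R/2$ by Lemma~\ref{lem:reduction}.
So $|z_t|$ never reaches $R$, and both bounds hold for all $t$.

In the discrete scheme, $\pi_k\propto\exp((1-\tau h')^kl_0-\inner{z_k}{\phi}/\tau)\mu$, where $z_0=0$ and $z_{k+1}=(1-\tau h')z_k+\tau h'\theta_{k+1}$.
Lemma~\ref{lem:drift} gives $|\mathrm{Id}-hG_\pi|^2\leq1-2h\Gamma+4h^2\leq(1-h\Gamma/2)^2$.
If $|\theta_k|,|z_k|\leq R$, then \eqref{eq:forcing} yields $|\theta_{k+1}|\leq(1-h\Gamma/2)R+h\Gamma R/2=R$, and hence $|z_{k+1}|\leq R$.

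In both cases $|\theta|+\tau|l|_\infty\leq3R+2D\leq4R$.
With $M=72/(\lambda_\beta\Gamma)\geq72$, this is at most $DM2^{M^{N+1}}\leq D\exp(M^{N+1})$.
\end{proof}

\section{Proof of the Lower Bound}

\subsection{Proof of Lemma~\ref{lem:example}}\label{app:example}
\begin{proof}
There are $N+2n\le 2N$ states.
By \eqref{eq:par1} and \eqref{eq:par2}, $0\leq c_i\leq\sigma\rho\leq1$.
On the groups, $|\phi|^2\le\frac14+2\kappa^2+\varepsilon^2+\delta^2\rho^4\leq1$.
The feature of $u_i$ is $\kappa$ times the indicator of group $i$, and the cost and transition are constant on each group.
So the MDP is linear.
Actions affect neither costs nor transitions, so $\mu$ is optimal.

Let $x_1,x_2,x_3$ be the values of $Q_\theta$ at $s_i^1,s_i^2,s_i^3$. Since $\kappa\leq\varepsilon$,
\[
\kappa^2(y_i^2+b_i^2+u_i^2)\leq(x_1-x_3)^2+(x_2-x_3)^2+x_3^2\leq5(x_1^2+x_2^2+x_3^2).
\]
Thus $\lambda_\beta\geq\kappa^2/(5N)=\lambda$.
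Testing on the coordinate $b_i$ gives $\lambda_\beta\leq\kappa^2/N=5\lambda$.
Finally, $\Gamma/\tau\geq\frac12(1-\gamma)^2\lambda^{1-\alpha}\geq\lambda^{-(\alpha-1)/2}$, because $C_2\geq4/(\alpha-1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:equations}}\label{app:equations}
\begin{proof}
By \eqref{eq:loglinear} and \eqref{eq:features},
\begin{equation}\label{eq:policy}
\pi(da|s_i)\propto\exp\big(\inner{\zeta_i(a)}{X}/\omega\big)\mu(da).
\end{equation}
Together with \eqref{eq:cells} this gives \eqref{eq:logit}.
The equation for $z$ gives \eqref{eq:X}.

By \eqref{eq:par1}, $c_i+\gamma\tau\KL_\pi(s_i)=\gamma\sigma F_i/\rho=(1-\gamma)\xi F_i$.
By \eqref{eq:Delta}, the mean of $Q_\theta(s_i,\cdot)$ under $\pi(\cdot|s_i)$ is $\xi F_i-\Delta_i$.
So $\mathrm T^\pi Q_\theta=\xi F_i-\gamma\Delta_i$ on group $i$.
The occupancy measure gives mass $q$ to each of $s_i^1,s_i^2,s_i^3$, and equals $\frac{3\gamma}N\pi(da|s_i)$ at $s_i$.
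The TD errors are
\[
\mathrm T^\pi Q_\theta-Q_\theta=
\begin{cases}
\xi(F_i-U_i)-\gamma\Delta_i-\xi Y_i&\text{at }s_i^1,\\
\xi(F_i-U_i)-\gamma\Delta_i-2\kappa B_i&\text{at }s_i^2,\\
\xi(F_i-U_i)-\gamma\Delta_i&\text{at }s_i^3,\\
(1-\gamma)\Delta_i+\inner{\zeta_i(a)-\bar\zeta_i}{Y}&\text{at }(s_i,a).
\end{cases}
\]
Multiply by the features and integrate. Since $3\gamma(1-\gamma)/N=3\gamma q$, the terms in $\Delta$ cancel in the equation for $u$, and we obtain
\begin{align*}
\frac{dy}{dt}&=q\varepsilon\big(\xi(F-U-Y)-\gamma\Delta\big)-\frac{3\gamma\delta}N\sum_{i\in I}\big((1-\gamma)\Delta_i\bar\zeta_i+\Cov_iY\big),\\
\frac{db}{dt}&=q\kappa\big(\xi(F-U)-\gamma\Delta-2\kappa B\big)+\tfrac32\gamma q\Delta,\\
\frac{du}{dt}&=q\kappa\big(3\xi(F-U)-\xi Y-2\kappa B\big).
\end{align*}
Multiplying these by $\delta/\omega$, $1/(2\omega)$ and $\kappa/(\xi\omega)$ respectively, with $\omega=q\varepsilon^2$, gives \eqref{eq:Y}--\eqref{eq:U}.
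\end{proof}

\subsection{Proof of Lemma~\ref{lem:relay}}\label{app:relay}
\begin{proof}
Let $x_k(r)=\int_0^r\chi_k$. Then $0\leq\chi_k\leq1$ and
\begin{equation}\label{eq:expansion}
X(r)=\sum_{l=1}^J\rho^lx_l(r)v_l+\int_0^rE .
\end{equation}
We argue by induction on $j$.
Suppose that $r_j\leq r^*$, that the gaps between $r_0,\dots,r_j$ lie in $[3/2,2]$, that $r_k>r_j$ for all $k>j$, and that \eqref{eq:on} and \eqref{eq:next} below hold on the earlier stages.
This is true for $j=0$, since $m_k(0)=-1$ for $k\ge1$.
Note that $j\leq2J/3\leq J-2$, so $m_{j+1}$ is defined.
Stage $j$ is the interval $[r_j,\min_{k>j}r_k)\cap[0,r^*]$.
Let $r$ be a point of it with $r\leq r_j+2$.

\emph{Step 1: expansion of the $m_k$.}
The function $\chi_l$ vanishes up to time $r_{l-1}$. With \eqref{eq:H}, this gives
\begin{equation}\label{eq:apriori}
\chi_l(r)=x_l(r)=0\ \ (l\geq j+2),\qquad0\leq x_l(r)\leq2(j+2-l)\ \ (l\leq j+1),\qquad\int_0^r|E|\leq3\rho^{j-3}.
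\end{equation}
In particular $|X|+|\dot X|\lesssim\rho^j$. For $k\geq\max\{1,j-1\}$ put
\[
e_k=\sum_{l\leq k-2}\rho^{l-k}\inner{w_k}{v_l}x_l+\rho^{-k}\inner{w_k}{\int_0^rE}.
\]
By \eqref{eq:code} and \eqref{eq:apriori},
\[
|e_k|\leq\rho\sum_{d\geq2}2(d+3)\rho^{-d}+\frac3\rho\leq0.01,\qquad
|\dot e_k|\leq\rho\sum_{d\geq2}\rho^{-d}+\frac1\rho\leq0.01 .
\]
Taking inner products in \eqref{eq:expansion} gives
\begin{align}
m_k&=x_k-1+e_k&&(k\geq\max\{1,j\}),\label{eq:mk}\\
m_{j-1}&=x_{j-1}-1+e_{j-1}+\rho^2\inner{w_{j-1}}{v_{j+1}}x_{j+1}&&(j\geq2).\label{eq:mprev}
\end{align}

\emph{Step 2: the index $k=j\geq1$.}
Since $m_{j-1}>0$ on $(r_{j-1},r_j)$, we have $\chi_j(r)\geq e^{-2}(1-e^{-3/2})>0.1$. By \eqref{eq:mk},
\begin{equation}\label{eq:on}
\dot m_j(r)\geq0.09,\qquad m_j(r)\geq0.09\,(r-r_j).
\end{equation}

\emph{Step 3: the indices $k>j$.}
By Step 2, or by $m_0\equiv1$ if $j=0$, the function $m_j$ is positive on $(r_j,r]$ and nowhere before $r_j$. Hence
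\begin{equation}\label{eq:next}
\chi_{j+1}(r)=1-e^{-(r-r_j)},\qquad x_{j+1}(r)=(r-r_j)-1+e^{-(r-r_j)}.
\end{equation}
The last expression is increasing. It lies in $(0.72,0.73)$ at $r-r_j=3/2$ and exceeds $1.13$ at $r-r_j=2$.
By \eqref{eq:mk}, $m_{j+1}\leq-1/4$ for $r-r_j\leq3/2$, and $\dot m_{j+1}\geq3/4$ for $r-r_j\geq3/2$.
If $r_j+2$ were in the stage, $m_{j+1}$ would be positive there, which is impossible.
So the stage is contained in $[r_j,r_j+2)$, and our estimates hold on all of it.
For $k\geq j+2$, \eqref{eq:mk} gives $m_k\leq-1/2$.
By continuity, if $\min_{k>j}r_k\leq r^*$, then this minimum is attained only at $k=j+1$, and $3/2\leq r_{j+1}-r_j\leq2$.
This closes the induction.

\emph{Step 4: the index $k=j-1\geq1$.}
By \eqref{eq:on} on the previous stage, $m_{j-1}(r_j)\geq0.135$.
The function $x_{j-1}$ is nondecreasing, and $x_{j+1}(r)\leq(r-r_j)^2/2$.
For $r-r_j\leq6\rho^{-2}$, \eqref{eq:code} and \eqref{eq:mprev} therefore give
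\[
m_{j-1}(r)\geq0.135-0.02-18/\rho\geq0.1 .
\]
For $r-r_j\geq6\rho^{-2}$ we have $\chi_{j+1}\geq3\rho^{-2}$, and so $\dot m_{j-1}\leq1.01-3\leq-1$.

\emph{Step 5: the indices $1\leq k\leq j-2$.}
Let $l\in\{j-1,j\}$ have the parity of $k$, so that $l\geq k+2$.
By \eqref{eq:next} on stage $l-1$ we have $x_l(r)\geq x_l(r_l)\geq0.72$.
By \eqref{eq:apriori}, $\rho^kx_k\leq2(l-k+3)\rho^k\leq10\rho^{l-2}$.
The other terms of the sum in \eqref{eq:expansion} have nonpositive inner product with $w_k$. Thus
\[
\rho^km_k\leq10\rho^{l-2}-0.72\rho^l+3\rho^{j-2}\leq-\tfrac12\rho^{j-1}.
\]

\emph{Step 6: conclusion.}
Steps 2, 3 and 5 prove (i).
Using $e^{-x}\leq1/x$ for the indices $k\ge j+2$ and $e^{-x}\leq2/x^2$ for $k\le j-2$, the sum in (ii) is at most
\[
\sum_{k\geq j+2}2\omega\rho^{-k}+8\max\{j-2,0\}\,\omega^2\rho^{2-2j}\leq\omega\rho^{-j}.
\]
Now let $k\geq1$ and $|k-j|\leq1$.
By Steps 2--4, the stage is a union of at most two intervals, on each of which either $|m_k|\geq1/20$ throughout, or $m_k$ is monotone with $|\dot m_k|\geq1/20$.
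On either kind of interval,
\[
\frac1\omega\int\exp(-\rho^k|m_k|/\omega)\,dr\leq40\rho^{-k}.
\]
For the first kind this follows from $e^{-x}\leq1/x$, as the length is at most $2$.
For the second it follows by changing variables to $m_k$.
Together with (ii), this proves (iii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:error}}\label{app:error}
\begin{proof}
In pointwise estimates, $j$ denotes the current stage.
Each stage has length at most $2$.
Summing a geometric series and using Lemma~\ref{lem:relay}(iii), we get
\begin{equation}\label{eq:sum}
\int_0^r\big(\rho^{j(r')}+\rho^{2j(r')}\Omega(r')\big)dr'\lesssim\rho^{j(r)},\qquad r\leq r^*.
\end{equation}

\emph{Step 1: the policy.}
By \eqref{eq:policy}, $\omega\KL_\pi(s_i)\leq2\rho^2|X|$.
Lemma~\ref{lem:relay}(iii) and \eqref{eq:X} then give
\begin{equation}\label{eq:sizes}
|X|+|\dot X|+|Y|+|F|\lesssim\rho^j.
\end{equation}
Fix $i\in I$ and put $\ell_{i0}=0$.
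By Lemma~\ref{lem:relay}(i) and parity, at most one $k\in\mathcal K_i$ has $m_k>0$.
Call it $k_i$, and put $k_i=0$ if there is none.
By \eqref{eq:logit}, and since $v_{k+1,i}\geq1$ on $\mathcal K_i$,
\begin{equation}\label{eq:others}
\sum_{k\in(\mathcal K_i\cup\{0\})\setminus\{k_i\}}e^{\ell_{ik}-\ell_{ik_i}}\leq\sum_{k\in\mathcal K_i}e^{-|\ell_{ik}|}\leq\omega\Omega .
\end{equation}
So $\pi(\cdot|s_i)$ has mass at most $\omega\Omega$ outside $A_{ik_i}$.
If $\zeta_i^*$ is the value of $\zeta_i$ on that cell, then $|\bar\zeta_i-\zeta_i^*|+|\Cov_i|\lesssim\omega\Omega$.
From \eqref{eq:policy},
\[
\omega\KL_\pi(s_i)=\inner{\bar\zeta_i}{X}-\omega\ln\sum_{k\in\mathcal K_i\cup\{0\}}e^{\ell_{ik}}-\omega\ln\mu(A_{i0}).
\]
By \eqref{eq:others}, the logarithm of the sum lies between $\ell_{ik_i}$ and $\ell_{ik_i}+\omega\Omega$.
By \eqref{eq:cells}, $0\leq-\ln\mu(A_{i0})\leq\sum_{k\geq1}e^{-\rho^k/\omega}\leq1$.
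Moreover $\inner{\zeta_i^*}{X}-\omega\ell_{ik_i}$ equals $v_{k_i+1,i}\,\rho^{k_i}$ if $k_i\geq1$, and equals $0$ otherwise.
In both cases it equals $\bar F_i/\rho-v_{1,i}$. Hence
\begin{equation}\label{eq:Fbar}
|F-\bar F|\lesssim\omega(1+\rho^j\Omega).
\end{equation}
Differentiating in the exponential family \eqref{eq:policy} gives $\dot{\bar\zeta}_i=\Cov_i\dot X/\omega$ and $\dot F_i=\rho\langle\dot{\bar\zeta}_i,X\rangle$.
With the definition of $W$, we conclude that
\begin{equation}\label{eq:variation}
|\dot{\bar\zeta}_i|\lesssim\rho^j\Omega,\qquad|\dot F|\lesssim\rho^{2j}\Omega,\qquad|W|/\omega\lesssim|\Delta|/\omega+\rho^j\Omega .
\end{equation}

\emph{Step 2: the coordinate $U$ stays small.}
Fix $r\leq r^*$, and let $B^*$ and $U^*$ be the suprema of $|B|$ and $|U|$ on $[0,r]$.
Substituting \eqref{eq:Delta} into \eqref{eq:B} gives
\[
\dot B_i=-\Big(\frac{q'}\omega+\vartheta^2\Big)B_i+\frac{q'}\omega\Big(\xi(F_i-U_i)+\inner{\bar\zeta_i}{Y}\Big)+\frac\vartheta{2\delta}(F_i-U_i).
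\]
We have $1/q'\lesssim1$ and $\vartheta\lesssim\delta$.
Variation of constants, here and in \eqref{eq:U}, yields
\[
B^*\lesssim\rho^{j(r)}+U^*,\qquad U^*\lesssim\rho^{j(r)}+\delta^2B^*.
\]
By the choice of $C_*$, the term with $\delta^2$ can be absorbed, so $B^*+U^*\lesssim\rho^{j(r)}$.
Returning to \eqref{eq:U} and using \eqref{eq:sum}, we obtain
\begin{equation}\label{eq:BU}
|B|\lesssim\rho^j,\qquad|\dot U|+|U|\lesssim\delta^2\rho^j.
\end{equation}

\emph{Step 3: the offset absorbs the on-policy error.}
Let $\Theta(r)=\omega^{-1}\int_0^r|\Delta|$, which is finite.
By \eqref{eq:Y}, \eqref{eq:sum}, \eqref{eq:sizes}, \eqref{eq:variation} and \eqref{eq:BU},
\begin{equation}\label{eq:WY}
\frac1\omega\int_0^r|W|\lesssim\Theta(r)+\rho^{j(r)},\qquad\int_0^r|\dot Y|\lesssim\rho^{j(r)}+\delta^2\Theta(r).
\end{equation}
Differentiating \eqref{eq:Delta} and using \eqref{eq:B} gives $\dot\Delta_i=-(q'/\omega)\Delta_i+f_i$, where
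\[
f_i=\xi(\dot F_i-\dot U_i)+\langle\dot{\bar\zeta}_i,Y\rangle+\langle\bar\zeta_i,\dot Y\rangle-\frac\vartheta{2\delta}(F_i-U_i)+\vartheta^2B_i .
\]
By the estimates above, $|f_i|\lesssim\rho^j+\rho^{2j}\Omega+|\dot Y|$.
Also $|\Delta_i(0)|=\xi\rho v_{1,i}\lesssim1$.
Variation of constants and Fubini's theorem now give
\[
\frac{q'}\omega\int_0^r|\Delta_i|\leq|\Delta_i(0)|+\int_0^r|f_i|\lesssim\rho^{j(r)}+\delta^2\Theta(r).
\]
Summing over $i$ and absorbing the last term, we get $\Theta(r)\lesssim\rho^{j(r)}$.

\emph{Step 4: conclusion.}
The difference $Y-\bar Y$ starts at zero, and almost everywhere
\[
\frac d{dr}(Y-\bar Y)=-(Y-\bar Y)+(F-\bar F)-U-\delta^2W/\omega .
\]
By \eqref{eq:sum}, \eqref{eq:Fbar}, \eqref{eq:BU}, \eqref{eq:WY} and Step 3,
\[
|Y-\bar Y|(r)\leq\int_0^r\big(|F-\bar F|+|U|+\delta^2|W|/\omega\big)\lesssim(\omega+\delta^2)\rho^{j(r)}.
\]
Finally $E=Y-\bar Y-\sigma X$, and $\omega+\sigma\lesssim\delta^2$ by \eqref{eq:par2}.
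\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Parts (1) and (2) are Lemma~\ref{lem:example}, and $\omega\in[\lambda,1]$ by \eqref{eq:par2}.

Let $r^*$ be the supremum of the times in $(0,J]$ for which \eqref{eq:H} holds.
The function $E$ is continuous with $E(0)=0$, and $j(\cdot)$ is nondecreasing.
So $r^*>0$, and \eqref{eq:H} holds on $[0,r^*]$.
Lemma~\ref{lem:error} and the choice of $C_*$ give $|E(r^*)|\leq\frac12\rho^{j(r^*)-3}$.
If $r^*<J$, then \eqref{eq:H} would extend beyond $r^*$.
Hence $r^*=J$, and Lemma~\ref{lem:relay} applies on $[0,J]$.

Let $r=\omega t\in[2,J]$ and $j=j(r)$. Then $j\geq1$ and $r\leq2(j+1)$.
Choose $i$ in the block of $v_{j+1}$, so that $j\in\mathcal K_i$.
By Lemma~\ref{lem:relay}(i) and (ii), $\ell_{ij}\geq0$ and $\sum_{k\in\mathcal K_i\setminus\{j\}}e^{\ell_{ik}}\leq1$.
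Thus $\pi_t(A_{ij}|s_i)\geq1/3$, whereas $\mu(A_{ij})\leq e^{-\rho^j/\omega}$.
The data processing inequality for the partition $\{A_{ij},A\setminus A_{ij}\}$ gives
\[
\mathrm K_t\geq\frac{\rho^j}{3\omega}-\ln2\geq\frac{\rho^j}{4\omega}.
\]
By \eqref{eq:par2},
\begin{equation}\label{eq:growth}
\tau\mathrm K_t\geq\frac{\sigma\rho^j}4\geq\sqrt\lambda\,\rho^{j+1}\geq\sqrt\lambda\,e^{\omega t},\qquad2\leq\omega t\leq J.
\end{equation}

Put $x=\lambda^{-N/C_1}$.
Since $\ln(1/\lambda)\geq C_2\geq C_1^2$, we have $x\geq\ln^2(1/\lambda)/(2C_1^2)\geq\frac12\ln(1/\lambda)\geq2$.
For $N\geq18$ we have $n-2\geq N/23$, so \eqref{eq:par1} gives $J\geq\lambda^{-N/(23C_0)}=x^2\geq2x$.
Hence \eqref{eq:growth} holds for $2\leq\omega t\leq2x$.
At $\omega t=2x$ it gives $\tau\mathrm K_t\geq\sqrt\lambda\,e^{2x}\geq e^x$. This proves (3).

At all states other than the $s_i$ the features do not depend on the action, so $\pi_t=\mu$ there.
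Therefore $\mathrm K_t=\max_i\KL_{\pi_t}(s_i)$.
As $s_i$ is absorbing, $V^{\pi_t}_\tau(s_i)-V^*_\tau(s_i)=\tau\KL_{\pi_t}(s_i)/(1-\gamma)$, which gives the bound on the value.
The bound on the critic follows from Lemma~\ref{lem:reduction} with $l_0=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The lower bound is Theorem~\ref{thm:lower} with $\alpha=5/4$, in which $D=|c|_\infty\leq1$ and $\eta\equiv1>\tau/\Gamma$.
For the upper bound, $C_2\ge2$ and $N\ge18$ give $\lambda\leq(1-\gamma)^2/144$.
Hence $72/(\lambda_\beta\Gamma)\leq144/(\lambda^2(1-\gamma)^2)\leq\lambda^{-3}$ whenever $\lambda_\beta\geq\lambda$.
Now apply Theorem~\ref{thm:upper} and $3(N+1)\leq4N$.
\end{proof}

\end{document}
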